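# The Cost of Certifying Transferability for Linear Softmax Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Features are transferable if every classifier that is nearly optimal on the source domain is nearly optimal on the target domain. Existing attacks can refute this property but cannot confirm it. We study the cost of confirming it for linear softmax heads in a Euclidean ball, under cross entropy, given labeled samples from both domains. Let $N$ be the input size, and let $r\ge1$ bound the change of any logit difference between the center of the ball and its boundary. We give randomized algorithms that compute the worst target excess risk of a near-optimal source classifier within a factor $e^t$. Counting convex programs as exactly solvable in polynomial time, they run in time $N^{O(r^2/t^2)}$ for $0<t\le1$, and in time $e^{12r^2/t}\,\mathrm{poly}(N)$ for $t\ge44+27\log r$. They need no distributional assumption, strong convexity or shared optimum. Under the randomized Gap Exponential Time Hypothesis, we show that time $e^{\Omega(r^2/t)}$ is necessary for $t=o(r)$, even with two classes. The second exponent is therefore optimal up to a constant when $44+27\log r\le t=o(r)$.

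## 1 Introduction

A classifier is often trained on a few domains and then used on another. Training rarely singles out one classifier. Many are nearly optimal on the source data, and the one returned depends on accidents such as the random seed. If some of them fail on the target, then the success of one trained model is partly luck.

Zhang, Zhao, Yu and Poupart [1] turned this concern into a definition. They call features *transferable* if the near-optimal source classifiers are all near-optimal on the target. They evaluate features with a gradient attack on the linear head, and they find failures for many standard algorithms. They also caution that surviving the attack proves nothing, and they suggest certified features as a direction for future work.

Later work bounds their transfer measure by differences between gradients, Hessians and higher derivatives of the risks [2, 3]. These bounds assume strong convexity and contain an asymptotic remainder, so they give no numerical guarantee at a prescribed tolerance. Efficient tests for related discrepancies exist under assumptions on the source distribution, such as Gaussianity [4]. This leaves the following question:

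> *How much computation does it take to be sure that every near-optimal source classifier is near-optimal on the target?*

We study this question in the setting of the experiments in [1]: fixed features, finite labeled samples, cross entropy, and a Euclidean ball of linear heads. The cost is governed by the *logit radius* $r$, which is proportional to the radius of the ball times the norm of the features.

The table gives the time needed to compute the worst target excess risk within a factor $e^t$, for one source and input size $N$. The algorithms are randomized and treat convex programs as exactly solvable. The lower bounds assume the randomized Gap Exponential Time Hypothesis (Gap-ETH).

| Range of $t$ | Upper bound | Lower bound (Theorem 10) |
|---|---|---|
| $44+27\log r\le t=o(r)$ | $e^{12r^2/t}\,\mathrm{poly}(N)$ (Theorem 7) | $e^{\Omega(r^2/t)}$ |
| $1\le t<44+27\log r$ | $N^{O(r^2)}$ (Theorem 8) | $e^{\Omega(r^2/t)}$ |
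| $0<t<1$ | $N^{O(r^2/t^2)}$ (Theorem 8) | $e^{\Omega(r^2/t)}$ |

For fixed $r$, transferability thus has a polynomial-time approximation scheme, in any dimension and with any number of classes. When $r$ grows, the first row determines the exponent of the time–accuracy tradeoff up to a constant.

The guarantees are multiplicative. This matters because the excess risks can be much smaller than the risks themselves, and an additive approximation is uninformative below its error.

## 2 What is a Certificate of Transferability?

**Settings and Notation** We are given source domains $\mathcal S_1,\dots,\mathcal S_n$ and a target domain $\mathcal T$. Each domain $\mathcal D$ is a finite set of samples $j$, with labels $y_j\in[K]$ and positive weights $w_j$ summing to one. The hypothesis class is $\mathcal H=\{\theta\in\mathbb R^d:\|\theta\|\le1\}$. The logit of label $a$ on sample $j$ is $o_{ja}+\langle A_{ja},\theta\rangle$, and $p_\theta(a\mid j)$ is its softmax probability. The risk and the excess risk are

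$$\epsilon_{\mathcal D}(\theta)=-\sum_{j\in\mathcal D}w_j\log p_\theta(y_j\mid j),\qquad \mathcal E_{\mathcal D}(\theta)=\epsilon_{\mathcal D}(\theta)-\min_{\mathcal H}\epsilon_{\mathcal D}.$$

Let $\mathcal A$ be the set of all differences $A_{ja}-A_{jb}$, over all domains. The *logit radius* is a number $r\ge1$ with $\|f\|\le r$ for all $f\in\mathcal A$. We write

$$\mathrm{osc}(v)=\max_{f\in\mathcal A}\langle f,v\rangle\le r\|v\|.$$

For example, consider heads $W$ with $\|W-W_0\|_F\le\varrho$ on features of norm at most $R$. They fit this model with $\theta=(W-W_0)/\varrho$ and $r=\max\{1,\sqrt2\varrho R\}$.

With $m$ samples in total, the input size is $N=mKd$. In upper bounds we count each convex program, eigendecomposition and Gaussian draw of polynomial size as an exact polynomial-time operation. We do not track round-off.

**Definition 1 (modulus of transfer).** Given tolerances $\delta_1,\dots,\delta_n>0$, let

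$$\Gamma=\{\theta\in\mathcal H:\mathcal E_{\mathcal S_i}(\theta)\le\delta_i\text{ for all }i\},\qquad \omega=\max_{\theta\in\Gamma}\mathcal E_{\mathcal T}(\theta).$$

We assume throughout that some $\theta\in\mathcal H$ satisfies the source constraints strictly. This is automatic for $n=1$. In that case $\Gamma$ is the $\delta_1$-minimal set, and $\omega$ is the weak modulus of Hanneke and Kpotufe [5]. The source is $(\delta_1,\delta_{\mathcal T})$-transferable to the target in the sense of [1] exactly when $\delta_{\mathcal T}\ge\omega$.

**Definition 2 (certification).** An algorithm *certifies transferability within $e^t$* if, given $\beta\in(0,1/2)$, it returns $\hat\theta\in\Gamma$ such that, with probability at least $1-\beta$,

$$\mathcal E_{\mathcal T}(\hat\theta)\le\omega\le e^t\,\mathcal E_{\mathcal T}(\hat\theta).$$

The head $\hat\theta$ refutes every target tolerance below $\mathcal E_{\mathcal T}(\hat\theta)$. The upper bound confirms every tolerance above $e^t\mathcal E_{\mathcal T}(\hat\theta)$. The probability is only over the coins of the algorithm.

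As in [1], evaluation uses labeled target samples, and sampling error is a separate matter. If each empirical risk is within $\eta$ of its population version on $\mathcal H$, then the population modulus is at most $2\eta$ plus the empirical modulus at tolerances $\delta_i+2\eta$.

## 3 Computing with Minimal Sets

Computing $\omega$ means *maximizing* a convex function over a convex set. This section gives three tools for doing so. All proofs are in Appendix A.

### 3.1 Two ways to increase the risk

Fix a domain and a base point $c$. Define a distribution on pairs $\alpha=(j,a)$, and centered logit vectors, by

$$P_\theta(j,a)=w_j\,p_\theta(a\mid j),\qquad z_{ja}=A_{ja}-\sum_b p_c(b\mid j)A_{jb}.$$

Each $z_\alpha$ is a convex combination of elements of $\mathcal A$. Direct calculation gives $\epsilon_{\mathcal D}(c+v)-\epsilon_{\mathcal D}(c)=\ell(v)+B(v)$, where $\ell$ is the derivative at $c$ and

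$$B(v)=\sum_jw_j\log\sum_ap_c(a\mid j)e^{\langle z_{ja},v\rangle}=\mathrm{KL}(P_c\,\|\,P_{c+v}).\tag{1}$$

The Hessian at $c$ is the quadratic form $Q(v)=\sum_\alpha P_c(\alpha)\langle z_\alpha,v\rangle^2$. We add a subscript to $\ell,B,Q$ to indicate the domain.

**Lemma 3 (curvature and probability mass).** *Let $u_\alpha=\langle z_\alpha,v\rangle$.*

- *(a) $|B(v)-Q(v)/2|\le\sum_\alpha P_c(\alpha)|u_\alpha|^3e^{3|u_\alpha|}$.*
- *(b) If $L\ge1$ and $\mathrm{osc}(v)\le L$, then $Q(v)/(6L)\le B(v)\le e^LQ(v)/2$.*
- *(c) If $\|v\|\le2$ and $\Lambda=\{\alpha:u_\alpha>1\}$, then $B(v)\le Q(v)+4rP_{c+v}(\Lambda)$.*
- *(d) For every set $J$ of pairs, $B(v)\ge P_{c+v}(J)/2-P_c(J)$.*

By (c), any large increase in risk that the gradient and Hessian miss comes from probability placed on pairs whose logits rose substantially. By (d), placing probability on initially unlikely pairs does make $B$ large.

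### 3.2 The shape of the minimal set

Write $\Gamma=\{\theta:G_i(\theta)\le0,\ 0\le i\le n\}$, with $G_0(\theta)=\|\theta\|^2-1$ and $G_i=\mathcal E_{\mathcal S_i}-\delta_i$. Let $\mathcal C$ be a closed convex set containing a point where all $G_i<0$. Its *center* $c$ is the minimizer over $\mathcal C$ of $-\sum_i\log(-G_i)$. Put

$$g_i(v)=\frac{G_i(c+v)-G_i(c)}{|G_i(c)|}=\ell_i(v)+B_i(v),\qquad \|v\|_c^2=\sum_{i=0}^n\big(\ell_i(v)^2+Q_i(v)\big).$$

Here $\ell_i$ and $Q_i$ are the derivative and Hessian of $g_i$ at zero. We have $c+v\in\Gamma$ exactly when all $g_i(v)\le1$.

**Lemma 4 (centering).** *We have $\|v\|\le\|v\|_c$, and:*

- *(a) If $c+v\in\mathcal C\cap\Gamma$, $L\ge1$ and $\mathrm{osc}(v)\le L$, then $\|v\|_c^2\le14n^3L$.*
- *(b) If $\|v\|_c\le1/2$ and $\mathrm{osc}(v)\le1$, then $c+v\in\Gamma$.*

Take $\mathcal C=\mathbb R^d$ and $L=2r$. The ellipsoid $\mathcal K=\{v:\|v\|_c\le1/(2r)\}$ then satisfies

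$$c+\mathcal K\subseteq\Gamma\subseteq c+\kappa\mathcal K,\qquad\kappa=11(nr)^{3/2},\tag{2}$$

and $\mathrm{osc}\le1$ on $\mathcal K$. The factor $\kappa$ does not depend on the dimension or the tolerances.

### 3.3 Maximizing probability mass

Let $J$ be a nonempty set of target pairs. For $\xi\in\mathbb R^d$, define

$$\pi_\xi=P_\xi(\cdot\mid J),\qquad \mathrm{EM}_J(\xi)\in\operatorname*{argmax}_{\theta\in\Gamma}\ \mathbb E_{\alpha\sim\pi_\xi}\log P_\theta(\alpha).$$

This is one expectation–maximization (EM) step. It retrains the head inside $\Gamma$ on reweighted and relabeled target data, which is a convex program.

**Lemma 5 (one step from a Gaussian start).** *Let $s>0$ and $\xi\sim\mathcal N(0,\frac{s}{6r^2}I)$. With probability at least $\frac14e^{-6r^2/s}$,*

$$P_{\mathrm{EM}_J(\xi)}(J)\ge e^{-s}\max_{\theta\in\Gamma}P_\theta(J).$$

This already handles the target risk when its minimum is not subtracted.

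**Corollary 6 (worst target risk).** *For every $t>0$, one can find $\hat\theta\in\Gamma$ with $\epsilon_{\mathcal T}(\hat\theta)\ge e^{-t}\max_\Gamma\epsilon_{\mathcal T}$, with probability at least $1-\beta$, by solving $\lceil4e^{6r^2/t}\log(1/\beta)\rceil$ convex programs over $\Gamma$. Each objective contains one univariate integral per target sample.*

## 4 Algorithms for Certifying Transferability

### 4.1 Algorithm for large logit radius

The excess risk is harder, since the harmful pairs may carry a tiny fraction of the total risk. Lemma 5 needs a set $J$ that isolates them, and there are exponentially many sets. We show that it suffices to try one neighborhood for each pair. One of these neighborhoods captures a substantial part of the harmful mass, while the Hessian bounds its initial mass.

> **Algorithm 1: certification by Gaussian restarts**
>
> 1. Compute $c$ and $\mathcal K$ from (2). Let $v_1$ maximize $\ell_{\mathcal T}$ over $\mathcal K$, and let $v_2$ maximize $Q_{\mathcal T}$ over $\mathcal K$. Record $c\pm v_1$ and $c\pm v_2$.
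> 2. Let $U$ map the unit ball linearly onto $\mathcal K$. For each target pair $\alpha$, put $\tilde z_\alpha=U^\top z_\alpha$ and $J_\alpha=\{\alpha':\langle\tilde z_\alpha,\tilde z_{\alpha'}\rangle\ge1/(2\kappa^2)\}$.
> 3. For each nonempty $J_\alpha$, record $\mathrm{EM}_{J_\alpha}(\xi)$ for $\lceil4e^{12r^2/t}\log(1/\beta)\rceil$ independent draws $\xi\sim\mathcal N(0,\frac{t}{12r^2}I)$.
> 4. Return the recorded head with the largest target risk.

**Theorem 7 (certification guarantee).** *In the setting of Section 2, let $t\ge44+27\log(nr)$. Algorithm 1 certifies transferability within $e^t$ in time $e^{12r^2/t}\,\mathrm{poly}(N)\log(1/\beta)$.*

### 4.2 Algorithm for arbitrary accuracy

To approach factor one, we cover $\mathcal H$ by cells on which all logit differences are nearly constant. In each cell, the remainder $B$ is quadratic up to a small relative error. We solve the resulting nonconvex quadratic problem with a semidefinite relaxation and a search tree of bounded depth.

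> **Algorithm 2: approximation scheme** (details in Appendix A.5)
>
> For each cell and each guess of $\omega$:
>
> 1. Expand all risks to second order at the center of the cell.
> 2. Relax the quadratic problem to constraints on the first two moments of a random head.
> 3. Branch along eigenvectors until the relaxation has a solution with small covariance.
> 4. Draw a Gaussian head from that solution, shrink it slightly toward the center, and record it if it lies in $\Gamma$.
>
> Return the recorded head with the largest target risk.

**Theorem 8 (approximation scheme).** *In the setting of Section 2, let $0<t\le1$. Algorithm 2 certifies transferability within $e^t$ in time $N^{C_nr^2/t^2}\log(1/\beta)$, where $C_n$ depends only on the number of sources.*

Neither theorem enlarges the ball or the source tolerances. For one source, we also obtain a computable version of the target error bound in [1]. That bound uses the transfer measure $\mathtt T_{\mathcal H}(\mathcal S\|\mathcal T)=\max_{\mathcal H}(\mathcal E_{\mathcal T}-\mathcal E_{\mathcal S})$.

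**Corollary 9 (certified target error bound).** *Let $n=1$ and $t,\eta\in(0,1]$. With $O(t^{-1}\log(2r/\eta))$ calls to Algorithm 2, one can compute $\widehat{\mathtt T}\le\mathtt T_{\mathcal H}(\mathcal S\|\mathcal T)$ such that, whenever all calls succeed,*

$$\mathcal E_{\mathcal T}(\theta)\le e^{2t}\mathcal E_{\mathcal S}(\theta)+e^t(\widehat{\mathtt T}+\eta)\qquad\text{for all }\theta\in\mathcal H.$$

## 5 Lower Bounds

We use randomized Gap-ETH [14, 15] in its standard bounded-occurrence form. It asserts that there are constants $\gamma_0\in(0,1)$, $\Delta$ and $c_0>0$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{c_0\nu})$.

The input is a 3-CNF formula on $\nu$ variables. Each clause has three distinct variables, and each variable occurs in at least one and at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

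**Theorem 10 (time–accuracy lower bound).** *There are constants $c_1,C>0$ with the following property. Given such a formula with $\nu$ sufficiently large, and $1/\nu\le t\le c_1\nu$, one can construct in randomized time $e^{Ct}\mathrm{poly}(\nu)$ a threshold $\tau>0$ and an instance with one source, two classes, a linear head and $r^2=C\nu t$. With probability at least $0.9$,*

$$\text{satisfiable}\ \Rightarrow\ \omega>e^t\tau,\qquad\qquad\text{far}\ \Rightarrow\ \omega\le\tau.$$

*Consequently, under randomized Gap-ETH there is $c_2>0$ such that, for every polynomial-time computable $t=t(\nu)$ with $1/\nu\le t=o(\nu)$, no algorithm approximates $\omega$ on these instances within $e^t$ in time $e^{c_2r^2/t}\mathrm{poly}(N)$.*

*For $t\ge1$, the same statements hold with $\omega$ replaced by $\max_\Gamma\epsilon_{\mathcal T}$ or by $\mathtt T_{\mathcal H}(\mathcal S\|\mathcal T)$.*

Here approximating $\omega$ means returning a number in $[e^{-t}\omega,\omega]$ with probability at least $0.9$. Since $r^2=C\nu t$, the condition $t=o(\nu)$ is the same as $t=o(r)$. Under this condition, the exponent of Theorem 7 is optimal up to a constant. So is that of Corollary 6 for $t\ge1$.

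## 6 Related Work

**Transferability** The closest work is [1], whose attack bounds the transfer measure from below, and [2, 3], which bound it from above asymptotically. Hanneke and Kpotufe [5] study the statistical rates governed by $\omega$. We know of no earlier approximation scheme or tight time–accuracy tradeoff for $\omega$ under cross entropy.

**Discrepancy testing** For linear predictors under squared loss, the discrepancy of Mansour, Mohri and Rostamizadeh [18] reduces to a spectral norm. Chandrasekaran et al. [4] prove hardness for a 0-1 discrepancy and give localized tests under assumptions on the source distribution. Their tests need no target labels. Ours use target labels and allow arbitrary data.

**Rashomon sets** Minimal sets are also studied under this name. Dong and Rudin [19] fit ellipsoids to them by sampling, and Hsu and Calmon [20] explore them by perturbing weights.

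**Techniques** Our proofs adapt several known ideas.

- Lemma 3(a,b) is in the spirit of Bach's analysis of logistic regression [6]. Lemma 4 adapts analytic centers [7].
- Lemma 5 combines the variational view of EM [8] with a comparison of shifted Gaussians, as in randomized smoothing [9]. Random directions are a classical tool for norm maximization [21].
- The cover in Algorithm 2 is T. Zhang's perceptron cover [10]. Related covers and enumerations give additive approximation schemes [11] and margin-dependent learning algorithms [22].
- Our rounding draws on semidefinite methods for quadratic programs [12] and on global correlation rounding [13].
- The amplification in Theorem 10 uses randomized products in the style of [17].

## 7 Conclusions

For linear softmax heads of bounded logit radius and a fixed number of sources, cross-entropy transferability on labeled samples can be certified to any fixed relative accuracy in polynomial time. For one source and $44+27\log r\le t=o(r)$, the cost of a factor $e^t$ is $e^{\Theta(r^2/t)}$ up to polynomial factors, assuming randomized Gap-ETH.

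For smaller $t$ our bounds on $\omega$ do not match. We leave open whether the factor $\log N$ in the exponent of Theorem 8 can be removed, and whether $1/t^2$ can be improved to $1/t$.

**Broader Impact** A certificate covers the given features, samples and ball of heads. It says nothing about other domains or about retraining the features. The constants in Theorems 7 and 8 are large, and we have not run experiments.

## A Proofs

### A.1 Proof of Lemma 3

For (a)–(c) it suffices to treat one sample. Write $\mathbb E$ for the average over $a\sim p_c(\cdot\mid j)$, so that $\mathbb Eu=0$. Put $\phi(u)=e^u-1-u$ and $x=\mathbb E\phi(u)$. By (1), the sample contributes $\log(1+x)$ to $B$.

(a) Taylor's theorem gives $|\phi(u)-u^2/2|\le|u|^3e^{|u|}/6$ and $0\le\phi(u)\le u^2e^{|u|}/2$. Also,

$$0\le x-\log(1+x)\le\tfrac12\mathbb E\phi(u)^2\le\tfrac18\mathbb E|u|^3e^{3|u|}.$$

Adding the two errors proves (a).

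(b) The upper bound follows from $\log(1+x)\le x$. If all $|u|\le1$, then $u^2/e\le\phi(u)\le1$, so $\log(1+x)\ge x/2\ge\mathbb Eu^2/6$. For general $L$, convexity gives $B(v)\ge LB(v/L)\ge Q(v)/(6L)$.

(c) Let $Z=\mathbb Ee^u$ and $h=P_{c+v}(\Lambda\mid j)$. The polynomial $1+u+u^2$ is positive everywhere and is at least $e^u$ for $u\le1$. Hence $Z(1-h)\le1+\mathbb Eu^2$. If $h\le1/2$, this gives $\log Z\le\mathbb Eu^2+2h$. Otherwise $\log Z\le2r\le4rh$.

(d) The KL divergence is at least $\sum_\alpha(\sqrt{P_c(\alpha)}-\sqrt{P_{c+v}(\alpha)})^2$. By the triangle inequality on $J$, this sum is at least $(\sqrt{P_{c+v}(J)}-\sqrt{P_c(J)})^2$. Finally use $(x-y)^2\ge x^2/2-y^2$. ∎

### A.2 Proof of Lemma 4

The first claim follows from $Q_0(v)=2B_0(v)=2\|v\|^2/(1-\|c\|^2)$.

(a) Optimality of $c$ over $\mathcal C$ gives $\sum_i\ell_i(v)\ge0$. Feasibility gives $\ell_i(v)+B_i(v)\le1$, and convexity gives $B_i(v)\ge0$. Therefore $-n\le\ell_i(v)\le1$ and $\sum_iB_i(v)\le n+1$. By Lemma 3(b),

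$$\|v\|_c^2\le(n+1)n^2+6L(n+1)\le14n^3L.$$

(b) By Lemma 3(b), $g_i(v)\le1/2+e/8<1$ for every $i$. ∎

### A.3 Proofs of Lemma 5 and Corollary 6

*Proof of Lemma 5.* Let $\theta^*$ maximize $P_\theta(J)$ over $\Gamma$. Put $\pi^*=\pi_{\theta^*}$ and $\hat\theta=\mathrm{EM}_J(\xi)$. For every $\theta$,

$$\log P_\theta(J)=\mathbb E_{\pi_\xi}\log(P_\theta/\pi_\xi)+\mathrm{KL}(\pi_\xi\|\pi_\theta).$$

The head $\hat\theta$ maximizes the first term over $\Gamma$, and the second term is nonnegative. Thus

$$\log P_{\hat\theta}(J)\ge\log P_{\theta^*}(J)-\mathrm{KL}(\pi_\xi\|\pi^*).$$

It remains to bound the probability of $F=\{\xi:\mathrm{KL}(\pi_\xi\|\pi^*)\le s\}$.

Let $\sigma^2=s/(6r^2)$. Suppose first that $\xi=\theta^*+\sigma g$, with $g$ standard Gaussian. Center the vectors $z_{ja}$ at $\theta^*$. Then

$$h_{ja}:=\log\frac{P_\xi(j,a)}{P_{\theta^*}(j,a)}=\sigma\langle z_{ja},g\rangle-\log\sum_bp_{\theta^*}(b\mid j)e^{\sigma\langle z_{jb},g\rangle}.$$

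By Jensen's inequality, the last logarithm is nonnegative and has mean at most $\sigma^2r^2/2$. Hence

$$\mathbb E_ge^{2h_{ja}}\le e^{2\sigma^2r^2},\qquad\mathbb E_gh_{ja}\ge-\sigma^2r^2/2.$$

Since $\pi_\xi/\pi^*=e^h/\mathbb E_{\pi^*}e^h$, two more applications of Jensen's inequality give

$$\mathrm{KL}(\pi_\xi\|\pi^*)\le\log\mathbb E_{\pi^*}e^{2h}-2\log\mathbb E_{\pi^*}e^h\le\log\mathbb E_{\pi^*}e^{2h}-2\mathbb E_{\pi^*}h.$$

The right side has mean at most $3\sigma^2r^2=s/2$. By Markov's inequality, $F$ has probability at least $1/2$ under $\mathcal N(\theta^*,\sigma^2I)$.

The density of this law with respect to $\mathcal N(0,\sigma^2I)$ has second moment $e^{\|\theta^*\|^2/\sigma^2}\le e^{6r^2/s}$. By Cauchy–Schwarz, $F$ has probability at least $\frac14e^{-6r^2/s}$ under $\mathcal N(0,\sigma^2I)$. ∎

*Proof of Corollary 6.* Replace target sample $j$ by copies $(j,u)$ for $u\ge0$, with weight $w_j\,du$. In copy $u$, raise the logit of $y_j$ by $u$. Let $J$ consist of all pairs with an incorrect label. With $X_j=1/p_\theta(y_j\mid j)-1$,

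$$P_\theta(J)=\sum_jw_j\int_0^\infty\frac{X_j}{e^u+X_j}\,du=\sum_jw_j\log(1+X_j)=\epsilon_{\mathcal T}(\theta).$$

The proof of Lemma 5 does not use the total weight, so it applies with integrals in place of sums. The integrals converge because $\pi_\xi$ decays exponentially in $u$ and $|\log P_\theta|$ grows at most linearly. Take $s=t$, repeat independently, and keep the best head. ∎

### A.4 Proof of Theorem 7

All recorded heads lie in $\Gamma$. Let $V$ be their largest target excess risk, and let $V_0\le V$ be the largest from Step 1. In this proof $\ell,B,Q,P$ refer to the target.

Convexity gives $\mathcal E_{\mathcal T}(c)\le V_0$. Since $\mathcal E_{\mathcal T}(c)$ and $B$ are nonnegative, $\ell(v_1)\le V_0$. Choose the sign of $v_2$ so that $\ell(v_2)\ge0$. Lemma 3(b) then gives $Q(v_2)\le6V_0$. By (2), whenever $c+v\in\Gamma$,

$$|\ell(v)|\le\kappa V_0,\qquad Q(v)\le6\kappa^2V_0.\tag{3}$$

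Let $\theta^*=c+Ux$ attain $\omega$, where $\|x\|\le\kappa$. Put $\Lambda=\{\alpha:\langle\tilde z_\alpha,x\rangle>1\}$. Lemma 3(c) and (3) give

$$\omega\le8\kappa^2V+4rP_{\theta^*}(\Lambda).\tag{4}$$

If $\Lambda$ is empty, the last term vanishes. Otherwise we bound it in three steps.

*One neighborhood captures enough mass.* Let $\pi=P_{\theta^*}(\cdot\mid\Lambda)$. Since $\langle\mathbb E_\pi\tilde z,x\rangle>1$, independent $\alpha,\alpha'\sim\pi$ satisfy

$$\mathbb E\langle\tilde z_\alpha,\tilde z_{\alpha'}\rangle=\|\mathbb E_\pi\tilde z\|^2\ge\kappa^{-2}.$$

All $\|\tilde z_\alpha\|\le1$, because $\mathrm{osc}\le1$ on $\mathcal K$. So the inner product is at least $1/(2\kappa^2)$ with probability at least $1/(2\kappa^2)$. For some $\alpha$, the set $J=J_\alpha$ therefore satisfies

$$P_{\theta^*}(\Lambda)\le2\kappa^2P_{\theta^*}(J).$$

*Its initial mass is small.* Since $U\tilde z_\alpha\in\mathcal K$,

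$$P_c(J)\le4\kappa^4\sum_{\alpha'}P_c(\alpha')\langle\tilde z_{\alpha'},\tilde z_\alpha\rangle^2=4\kappa^4Q(U\tilde z_\alpha)\le24\kappa^4V.$$

*The restarts find this mass.* Apply Lemma 5 with $s=t/2$. With probability at least $1-\beta$, Step 3 records a head $\theta'$ with $P_{\theta^*}(J)\le e^{t/2}P_{\theta'}(J)$. By (3), $B(\theta'-c)\le(1+\kappa)V$. Lemma 3(d) gives

$$P_{\theta'}(J)\le2(1+\kappa+24\kappa^4)V\le52\kappa^4V.$$

Substitute these bounds in (4), and use $\kappa\ge11r$:

$$\omega\le(8\kappa^2+416r\kappa^6e^{t/2})V\le\kappa^9e^{t/2}V\le e^tV.$$

The last inequality holds because $18\log\kappa\le44+27\log(nr)$. There are at most $mK$ neighborhoods, which gives the running time. ∎

### A.5 Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8.* Constants in this proof depend only on $n$. Let $\gamma\le1/4$ be a sufficiently small constant multiple of $t$, and let $\theta^*$ attain $\omega$. The algorithm tries all guesses below and records only heads in $\Gamma$. It therefore suffices to analyze one correct sequence of guesses.

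**Guessing the value.** Run Step 1 of Algorithm 1 and record its heads. By (3) and Lemma 3(b),

$$V_0\le\omega\le5\kappa^2e^{2r}V_0.$$

If $V_0=0$, we are done. Otherwise one of $O(r/\gamma)$ values $\tau=V_0(1+\gamma)^k$ satisfies $\omega\le\tau\le(1+\gamma)\omega$.

**Guessing the cell.** Start with $u=0$. While some $f\in\mathcal A$ has $\langle f,\theta^*-u\rangle>\gamma$, add $\gamma f/r^2$ to $u$. Each step decreases $\|\theta^*-u\|^2$ by more than $\gamma^2/r^2$, so there are at most $r^2/\gamma^2$ steps.

Since $0\in\mathcal A$ and $|\mathcal A|\le N^2$, we can enumerate at most $N^{2r^2/\gamma^2}$ points $u$, one of which has $\mathrm{osc}(\theta^*-u)\le\gamma$. For this point, the cell

$$\mathcal C=\{\theta:\mathrm{osc}(\theta-u)\le2\gamma\}$$

is a neighborhood of $\theta^*$. It contains a strictly feasible point, because such points are dense in $\Gamma$. Cells with no strictly feasible point are skipped. Let $c$ be the center of $\mathcal C$, and put $v^*=\theta^*-c$. Then $\mathrm{osc}(v^*)\le4\gamma\le1$.

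**Normalizing.** Lemma 4 gives $\|v^*\|_c\le L:=4n^{3/2}$ and $c\pm v^*/(2L)\in\Gamma$. Treat the target as index $n+1$ by setting

$$g_{n+1}(v)=\big(\mathcal E_{\mathcal T}(c+v)-\mathcal E_{\mathcal T}(c)\big)/\tau,$$

with derivative $\ell_{n+1}$ and Hessian $Q_{n+1}$ at zero. Then $g_{n+1}(\pm v^*/(2L))\le1$. Choose the sign that makes the linear term nonnegative and apply Lemma 3(b). This gives $|\ell_{n+1}(v^*)|\le2L$ and $Q_{n+1}(v^*)\le24L^2$.

From now on, use coordinates in which

$$|v|^2=\sum_{i=0}^{n+1}\big(\ell_i(v)^2+Q_i(v)\big)$$

is the Euclidean norm. Regard each $f\in\mathcal A$ as the linear functional it defined before. In these coordinates $|v^*|\le L_1:=6L$, $|\ell_i(v)|\le|v|$ and $0\preceq Q_i\preceq I$.

Put $q_i=\ell_i+Q_i/2$. A Gaussian variable $Y$ with any mean and $\mathbb EY^2\le1$ satisfies $\mathbb E|Y|^3e^{3|Y|}=O((\mathbb EY^2)^{3/2})$. By Lemma 3(a), every possibly degenerate Gaussian vector $v$ with $\mathbb Ef(v)^2\le16\gamma^2$ for all $f\in\mathcal A$ therefore satisfies

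$$\mathbb E|g_i(v)-q_i(v)|\le O(\gamma)\,\mathbb EQ_i(v)\le O(\gamma)\,\mathbb E|v|^2.\tag{5}$$

**Relaxing.** Let $\mathcal F$ be the set of moment pairs $(\mu,M)=(\mathbb Ev,\mathbb Evv^\top)$ satisfying

$$\begin{aligned}
&\mathbb Eq_i(v)\le1+C_1\gamma\quad(0\le i\le n),\qquad &&\mathcal E_{\mathcal T}(c)/\tau+\mathbb Eq_{n+1}(v)\ge1-C_1\gamma,\\
&\mathbb Ef(v)^2\le16\gamma^2\quad(f\in\mathcal A),&&\mathbb E|v|^2\le L_1^2.
\end{aligned}$$

These are linear constraints together with $M\succeq\mu\mu^\top$, so $\mathcal F$ is compact and convex. By (5), a sufficiently large constant $C_1$ makes the point mass at $v^*$ feasible.

**Reducing the covariance.** Build a tree whose nodes are vectors $x$, with root $0$. At node $x$, minimize $\|X\|_F$ over $\mathcal F$, where $X=\mathbb E(v-x)(v-x)^\top$ is affine in $(\mu,M)$.

If the minimum is at most $\gamma$, call the node terminal. Otherwise take an orthonormal eigenbasis $b_1,\dots,b_d$ of the minimizer $X$. Give the node the children $x\pm\eta b_k$, where $\eta=\gamma/(3L_1)$. Explore to depth $\lceil L_1^2/\eta^2\rceil$.

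We claim that this tree contains a terminal node. Consider a nonterminal node with $|v^*-x|\le L_1$. Then $|x|\le2L_1$ and $\operatorname{tr}X\le9L_1^2$. The matrix $X$ has minimum norm in a convex set containing $(v^*-x)(v^*-x)^\top$. Hence

$$(v^*-x)^\top X(v^*-x)\ge\|X\|_F^2>\gamma^2.$$

Some $b_k$ thus has $|\langle b_k,v^*-x\rangle|>\eta$, and one child decreases $|v^*-x|^2$ by more than $\eta^2$. Starting at the root, this can happen fewer than $L_1^2/\eta^2$ times. The claim follows.

At a terminal node, let $\bar q_i$ be the value of $\mathbb Eq_i$ in the solution. Its covariance $\Sigma=M-\mu\mu^\top$ satisfies $0\preceq\Sigma\preceq X$, so $\|\Sigma\|_F\le\gamma$.

**Rounding.** Let $\Pi$ be the orthogonal projection onto the complement of the $n+2$ vectors $\Sigma^{1/2}\nabla q_i(\mu)$. Draw $v\sim\mathcal N(\mu,\Sigma')$, where $\Sigma'=\Sigma^{1/2}\Pi\Sigma^{1/2}$. Then

$$\Sigma'\preceq\Sigma,\qquad\operatorname{tr}(\Sigma-\Sigma')\le(n+2)\gamma,\qquad q_i(v)=q_i(\mu)+\tfrac12Q_i(v-\mu)\ \text{ almost surely}.$$

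So $q_i(v)$ has mean $\bar q_i+O(\gamma)$ and variance $\frac12\operatorname{tr}((Q_i\Sigma')^2)\le\gamma^2/2$. Second moments have not increased, so (5) applies. We obtain $\mathbb E|g_i(v)-\bar q_i|=O(\gamma)$.

By Markov's inequality, there is a constant $C_2$ such that, with probability at least $3/4$, we have $g_i(v)\le1+C_2\gamma$ for all $i\le n$. Put $\lambda=1/(1+C_2\gamma)$. Each $g_i$ is convex and vanishes at zero, so $c+\lambda v\in\Gamma$ on this event.

For the target, apply (5) to $\lambda v$ and use $|q_{n+1}(\lambda v)-q_{n+1}(v)|\le(1-\lambda)(|v|+|v|^2)$. This gives $\mathbb E|g_{n+1}(\lambda v)-\bar q_{n+1}|=O(\gamma)$. With probability at least $3/4$,

$$\mathcal E_{\mathcal T}(c+\lambda v)\ge(1-O(\gamma))\tau\ge e^{-t}\omega.$$

Both events hold with probability at least $1/2$. Repeat the rounding $\lceil\log_2(1/\beta)\rceil$ times at each terminal node.

There are $O(r/\gamma)N^{2r^2/\gamma^2}$ guesses, each with a tree of $(2d)^{O(1/\gamma^2)}$ nodes. This proves the time bound. ∎

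*Proof of Corollary 9.* The risks are $r$-Lipschitz, so $\mathcal E_{\mathcal S}\le2r$ on $\mathcal H$. Run Algorithm 2 at $\delta=\eta e^{kt}$ for $k=0,1,\dots$, up to the first value that is at least $2r$. Let $\widehat{\mathtt T}$ be the largest value of $\mathcal E_{\mathcal T}-\mathcal E_{\mathcal S}$ among the outputs $\theta_\delta$.

Given $\theta\in\mathcal H$, take the smallest grid value $\delta\ge\mathcal E_{\mathcal S}(\theta)$. Then $\delta\le\eta+e^t\mathcal E_{\mathcal S}(\theta)$, and

$$\mathcal E_{\mathcal T}(\theta)\le e^t\mathcal E_{\mathcal T}(\theta_\delta)\le e^t(\widehat{\mathtt T}+\delta).\qquad∎$$

### A.6 Proof of Theorem 10

With two classes, a sample has loss $\mathrm{sp}(u)=\log(1+e^u)$, where $u$ is the incorrect logit minus the correct one. We give one construction for $t$ below a constant $t_0\le1$ and another for larger $t$.

**Small $t$.** We use the standard linear-size gap reduction to Max-Cut [16]. It produces a multigraph with $\nu'=O(\nu)$ vertices and a number $a\in(0,1]$. The largest cut fraction is at least $a$ for satisfiable formulas and at most $a-\gamma_1$ for far formulas, where $\gamma_1\in(0,1)$ is a constant.

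Let $\psi=\log\cosh$. A feature $2z$ with a uniformly random label has risk $\log2+\psi(\langle z,x\rangle)$ under the head $x$. Let $ij$ be a uniform edge, and let $i$ be a uniform endpoint of it. Taking $z=\mathbf e_i$ in the source, and a mixture of $z=2\mathbf e_i$ and $z=\mathbf e_i-\mathbf e_j$ in the target, we obtain

$$\mathcal E_{\mathcal S}(x)=\mathbb E_i\psi(x_i),\qquad(1+\mu)\mathcal E_{\mathcal T}(x)=\mathbb E_i\psi(2x_i)+\mu\,\mathbb E_{ij}\psi(x_i-x_j).$$

The weight $\mu>0$ and the source tolerance $\delta\le1$ are chosen below. Let $s>0$ satisfy $\psi(s)=\delta$, and use the ball $\|x\|\le s\sqrt{\nu'}$. Then $r^2=O(\delta\nu)$.

We have $\psi(2x)=H(\psi(x))$ for $H(y)=\log(2e^{2y}-1)$. On $[0,\infty)$ this function satisfies $2<H'\le4$ and $H''<0$. Choose $k\in(0,1]$ with $H''\le-2k$ on $[0,2]$. Put $D_i=\psi(x_i)-\delta$. Taylor's theorem for $|D_i|\le1$, and concavity beyond that range, give

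$$\psi(2x_i)\le H(\delta)+H'(\delta)D_i-k\min\{D_i^2,|D_i|\}.$$

Partition the vertices by the sign of $x_i$, counting zero as positive. On a cut edge, convexity gives

$$\psi(x_i-x_j)\le\tfrac12\big(\psi(2x_i)+\psi(2x_j)\big)\le H(\delta)+2|D_i|+2|D_j|.$$

On an uncut edge, superadditivity of $\psi$ on $[0,\infty)$ gives $\psi(x_i-x_j)\le|D_i-D_j|\le|D_i|+|D_j|$.

Set $\mu=k\gamma_1\delta/4$. For every real $D$,

$$4\mu|D|-k\min\{D^2,|D|\}\le4\mu^2/k\le\mu\gamma_1H(\delta)/2.$$

Since $\mathbb E_iD_i\le0$ on $\Gamma$, a far formula gives

$$(1+\mu)\omega\le H(\delta)\big(1+\mu(a-\gamma_1/2)\big).$$

For a satisfiable formula, take $x_i=\pm s$ according to a maximum cut. This gives $(1+\mu)\omega\ge H(\delta)(1+\mu a)$.

The ratio of these bounds is at least $1+k\gamma_1^2\delta/16$. Put $t_0=k\gamma_1^2/32$, and for $t\le t_0$ take $\delta=t/t_0$. The ratio is then at least $1+2t>e^t$, and $r^2=O(\nu t)$.

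**Large $t$: sets of clauses.** Let $t>t_0$. Let $M\ge\nu/3$ be the number of clauses, and put $\rho=1-\gamma_0^2/4\ge3/4$. Let $q$ be the least integer with $\rho^{-q/4}>20e^t$. Then $4\le q=O(t)$, and $q\le M$ if $c_1$ is small enough.

Draw $\lceil M\rho^{-2q}\rceil$ independent uniform sets $I$ of $q$ distinct clauses. Write $\mathbb E_I$ for the average over these sets. We claim that, with probability at least $0.9$, every vector $(p_\chi)\in[0,1]^M$, indexed by clauses $\chi$ and with mean at least $\gamma_0$, satisfies

$$\mathbb E_I\prod_{\chi\in I}(1-p_\chi)\le2\rho^q.\tag{6}$$

The set $Y=\{\chi:p_\chi\ge\gamma_0/2\}$ has density at least $\gamma_0/2$, and the product is at most $(1-\gamma_0/2)^{|I\cap Y|}$. For fixed $Y$, Maclaurin's inequality bounds the expectation of this quantity by $\rho^q$. By Hoeffding's inequality, its average exceeds $2\rho^q$ with probability at most $e^{-2M}$. A union bound over the $2^M$ sets $Y$ proves the claim.

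**The domains.** Encode truth values as $\pm1$. For a clause $\chi$, define two random vectors in $\mathbb R^\nu$:

- $\xi_\chi$ is a uniform satisfying assignment of its three variables, and is zero elsewhere.
- $\zeta_\chi$ is $\mathbf e_i$ times a sum of six independent random signs, where $i$ is a uniform variable of $\chi$.

Choose one of the sets $I$ uniformly. Put $\xi=\sum_{\chi\in I}\xi_\chi$ and $\zeta=\sum_{\chi\in I}\zeta_\chi$, with independent summands. The target feature is $(\xi,\sqrt q)$ and the source feature is $(\zeta,2\sqrt q)$. All labels are negative, so the head $(x,b/\sqrt q)$ has risks

$$\epsilon_{\mathcal T}=\mathbb E\,\mathrm{sp}(\langle\xi,x\rangle+b),\qquad\epsilon_{\mathcal S}=\mathbb E\,\mathrm{sp}(\langle\zeta,x\rangle+2b).$$

Negating the feature and the label with probability $1/2$ balances the classes without changing these risks. There are $e^{O(q)}M$ weighted samples. Each feature has squared norm at most $40\Delta q$, because each variable occurs in at most $\Delta$ clauses of $I$.

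Round each $x_i$ independently to $+1$ with probability $e^{x_i}/(2\cosh x_i)$, and to $-1$ otherwise. Let $p_\chi(x)$ be the probability that this rounding violates $\chi$. Direct calculation and the AM–GM inequality give

$$\mathbb Ee^{\langle\xi_\chi,x\rangle}=\tfrac87(1-p_\chi(x))\prod_{i\in\chi}\cosh x_i,\qquad\mathbb Ee^{\langle\zeta_\chi,x\rangle}=\tfrac13\sum_{i\in\chi}\cosh^6x_i\ge\prod_{i\in\chi}\cosh^2x_i.\tag{7}$$

Fix a constant $s$ with $1-e^{-2s}\ge\rho^{1/4}$ and $\cosh^3s\ge8$. Set

$$b_0=-q(3s+6),\qquad h=e^{b_0}\cosh^{3q}s,\qquad F=(8/7)^q\rho^{q/4}.$$

Then $F\ge1$ and $192^qh\le2^{-q}$. Use the ball of radius $s\sqrt\nu$ around $(0,b_0/\sqrt q)$, so that $r^2=O(\nu q)=O(\nu t)$. At its center, $\epsilon_{\mathcal T}\le8^{-q}h$ and $\epsilon_{\mathcal S}\le64^{-q}h^2$. Take the source tolerance $\delta=h^2$.

**Satisfiable formulas.** Let $x$ be $s$ times a satisfying assignment, and let $b=b_0$. By (7) and $\mathrm{sp}(u)\le e^u$, we have $\epsilon_{\mathcal S}\le h^2$. So this head lies in $\Gamma$.

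Every target argument $\langle\xi,x\rangle+b$ is negative, and $\mathrm{sp}(u)\ge e^u/2$ for $u\le0$. Also $p_\chi(x)\le e^{-2s}$ for every clause. Thus (7) gives $\epsilon_{\mathcal T}\ge Fh/2$, and

$$\omega\ge\mathcal E_{\mathcal T}\ge Fh/2-8^{-q}h\ge Fh/4.$$

**Far formulas.** Fix any head and one set $I$. Let $L_{\mathcal S}$ and $L_{\mathcal T}$ be the risks conditional on $I$. The largest source argument is

$$u_I=6\sum_{\chi\in I}\max_{i\in\chi}|x_i|+2b.$$

It occurs with conditional probability at least $192^{-q}$, and every target argument is at most $u_I/2$.

If $u_I>0$, then $L_{\mathcal T}\le\mathrm{sp}(u_I)\le192^qL_{\mathcal S}$. If $u_I\le0$, then (7) and the two bounds on $\mathrm{sp}$ give

$$L_{\mathcal T}\le(8/7)^q\sqrt{2L_{\mathcal S}}\prod_{\chi\in I}(1-p_\chi(x)).$$

The mean of $p_\chi(x)$ is at least $\gamma_0$, since the formula is far. Average over $I$, and use Cauchy–Schwarz, $(1-p)^2\le1-p$ and (6). Every head then satisfies

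$$\epsilon_{\mathcal T}\le2F\rho^{q/4}\sqrt{\epsilon_{\mathcal S}}+192^q\epsilon_{\mathcal S}.\tag{8}$$

On $\Gamma$ we have $\epsilon_{\mathcal S}\le2h^2$. Since $192^qh\le2^{-q}\le\rho^{q/4}$, it follows that

$$\omega\le\max_\Gamma\epsilon_{\mathcal T}\le5F\rho^{q/4}h=:\tau.$$

Our choice of $q$ gives $Fh/4>e^t\tau$. This proves the gap for both $\omega$ and $\max_\Gamma\epsilon_{\mathcal T}$.

**The transfer measure.** Give the target weight $\lambda=8h/F\le1$, and put the remaining weight on a zero feature. This multiplies $\mathcal E_{\mathcal T}$ by $\lambda$.

For a satisfiable formula, the head above gives $\mathtt T_{\mathcal H}\ge2h^2-h^2=h^2$. For a far formula, (8) and $192^q\lambda\le1/2$ give

$$\mathtt T_{\mathcal H}\le\sup_{y\ge0}\big(16h\rho^{q/4}\sqrt y-y/2\big)+64^{-q}h^2\le129\rho^{q/2}h^2.$$

The ratio again exceeds $e^t$.

**Running time.** In both constructions we may enlarge the bound $r$ so that $r^2=C\nu t$, with $C\ge1$. An algorithm running in time $e^{c_2r^2/t}\mathrm{poly}(N)$ would distinguish satisfiable from far formulas in time $e^{c_2C\nu+O(t)}\mathrm{poly}(\nu)$. For $t=o(\nu)$ and $c_2C<c_0\log2$, this contradicts randomized Gap-ETH. ∎
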